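\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand\R{\mathbb{R}}
\newcommand\V{\mathcal{V}}
\newcommand\pre{\preccurlyeq}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{Multi-stage polyhedral convex set optimization:\\ a solution method and matching lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract} \noindent
We study polyhedral convex set optimization over an arbitrary horizon $T$, where the set ordering relation is applied once per stage. Every such problem is shown to be equivalent to a single polyhedral convex set optimization problem, defined on a tree whose branching depends only on the dimensions. The solutions of that problem are exactly the finite families of minimizers which provide an optimal first decision for every way of learning the weights of the objectives over time. This yields a finite solution method without further assumptions. Its dependence on $T$ is optimal up to the constant in the top exponent. For one fixed transition mapping and two objectives, every equivalent problem has size $2^{\Omega(T)}$, every such family has $2^{2^{\Omega(T)}}$ elements, comparing two decisions is coNEXP-complete, and locating a single minimizer takes exponential time. The lower bounds are unconditional.
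\end{abstract}

\section{Introduction}

Linear programs, vector linear programs and polyhedral convex set optimization problems form a chain of problem classes. The chain can be read in terms of what a decision maker knows. In a linear program the objective is known from the start. In a vector linear program the weights of several objectives become known after a list of candidates has been computed. In set optimization a first decision is made while the weights are still unknown, and only a second decision can react to them. The first decision should then keep many outcomes within reach. This \emph{preference for flexibility} \cite{Kre79} underlies the applications in \cite{HamLoe24,Loe23sol,Loe24}.

L\"ohne \cite{Loe23sol} solved the third class in full generality and named multi-stage programming as a field of application. The models developed so far have two stages \cite{Ham26,HamLoe24,Loe24}. With more stages it also matters \emph{how long} outcomes remain within reach, and this leads to a fourth class. We show that it can be reduced to the third one, and we determine the price of the reduction.

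A mapping $F:\R^n\rightrightarrows\R^q$ is \emph{polyhedral convex} if its graph $\gr F$ is a convex polyhedron. For a polyhedral convex cone $C\subseteq\R^q$, the problem treated in \cite{Loe23sol} is
\begin{equation}\label{P}\tag{P}
 \min F(x)+C \quad\text{s.t.}\quad x\in\R^n,
\end{equation}
where larger sets are better. To recall the solution concept, let $\gr F\neq\emptyset$ and let $C$ be included in the values of $F$. The \emph{recession mapping} $\hat F$ is given by $\gr\hat F=0^+\gr F$. All nonempty values of $F$ and $\hat F$ have the recession cone $\hat F(0)$. A point $x\in\dom F$ is a \emph{minimizer} if $F(x)$ is not strictly contained in another value. A nonzero minimizer of $\hat F$ is a \emph{minimizing direction}. A \emph{solution} consists of a finite set $\bar S\ne\emptyset$ of minimizers and a finite set $\hat S$ of minimizing directions with
\begin{equation}\label{eq:inf}
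 \bigcup_{x\in\R^n}F(x)\subseteq\conv\bigcup_{x\in\bar S}F(x)+\cone\bigcup_{x\in\hat S}\hat F(x),
\end{equation}
where $\cone\emptyset=\{0\}$. The set on the left is the \emph{upper image}. A solution exists if and only if a minimizer exists, see \cite[Theorem 3.3]{Loe23ex} and \cite[Proposition 4.1]{Loe24}.

Now let $T\ge1$ and let $F_t:\R^{n_{t-1}}\rightrightarrows\R^{n_t}$, $t=1,\dots,T$, be polyhedral convex, with all $n_t\ge1$, $n_0=n$ and $n_T=q$. A \emph{plan} from a state $x_t$ is a sequence $(x_t,\dots,x_T)$ with $x_s\in F_s(x_{s-1})$ for $s>t$. Its \emph{outcome} is $x_T$. Let $X_t$ be the polyhedron of states $x_t$ from which a plan exists. We define orderings $\pre_t$ on $X_t$ by lifting the ordering of $C$ once per stage: $y'\pre_T y$ means $y\in y'+C$, and
\[
 x'\pre_{t-1}x \iff \forall z\in F_t(x)\cap X_t\ \ \exists z'\in F_t(x')\cap X_t:\ z'\pre_t z .
\]
The \emph{multi-stage problem} is
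\begin{equation}\label{MP}\tag{MP}
 \text{minimize } x\in X_0 \text{ with respect to } \pre_0 .
\end{equation}
A point $\bar x\in X_0$ is a \emph{minimizer} if $x\pre_0\bar x$ implies $\bar x\pre_0x$. For $T=1$ these are the minimizers of \eqref{P}. We assume $X_0\neq\emptyset$, which can be tested by a linear program. Replacing each $F_t$ by $\hat F_t$ gives the \emph{homogeneous problem}. Its objects carry a hat, and its nonzero minimizers are the \emph{minimizing directions}.

Learning of the weights is described by a \emph{weight tree}. This is a finite tree with its root on level $0$ and all leaves on level $T$, where each leaf $\nu$ carries a vector $w_\nu\in\R^q$ with $w_\nu^\top y\ge0$ for all $y\in C$. The nodes on level $t$ are the possible states of knowledge when $x_t$ is chosen, and $w_\nu$ is a weight vector multiplied by its probability. A \emph{policy} assigns a state $x_\nu$ to every node such that each path from the root to a leaf carries a plan. The \emph{value function} of the tree is
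\[
 v(x)=\inf\Big\{\sum_{\text{leaves }\nu}w_\nu^\top x_\nu \;\Big|\; \text{policies with state $x$ at the root}\Big\}.
\]
On $X_0$ it is either finite or identically $-\infty$. Trees of the second kind do not distinguish between decisions and are disregarded. A finite set $\bar S\neq\emptyset$ of minimizers and a finite set $\hat S$ of minimizing directions form a \emph{complete solution} of \eqref{MP} if, for every weight tree,
\begin{equation}\label{eq:complete}
 \min_{x\in\bar S}v(x)=\inf_{x\in X_0}v(x)\qquad\text{or}\qquad \hat v(x)<0\ \text{ for some }x\in\hat S .
\end{equation}
So however the decision maker expects to learn, the list contains an optimal first decision or a direction of unbounded improvement.

The first part of the paper, Sections \ref{sec:order} to \ref{sec:method}, constructs one instance of \eqref{P} which has the same ordering as \eqref{MP} and whose solutions are exactly the complete solutions (Theorem \ref{thm:equiv}). Its size is polynomial for every fixed $T$. The second part, Sections \ref{sec:fixed} and \ref{sec:lower}, shows that the exponential growth in $T$ cannot be avoided, even with $20$ state variables and two objectives (Theorems \ref{thm:size} and \ref{thm:hard}).

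Let us relate this to earlier work. The solution concept for \eqref{P} goes back to \cite{HeyLoe11}, and the bounded case was solved in \cite{LoeSch13}. Hamel and L\"ohne point out that solutions are not unique \cite[Remark 4.3]{HamLoe24}, and L\"ohne shows that they can miss the most flexible decisions \cite[Example 1.2]{Loe24}. Complete solutions address both issues, see Corollary \ref{cor:unique} and Example \ref{ex:one}. As far as we know, Theorem \ref{thm:equiv} is new even for $T=1$.

The relation $\pre_0$ is a simulation relation in the sense of Milner \cite{Mil71}. Preferences over sets, and over sets of sets, have been represented by uncertain linear utilities in \cite{DLR01,Tak07}. Cartesian powers of the objective mapping were used by Eichfelder, Quintana and Rockt\"aschel \cite{EQR22}, who show that a finite power captures the weak minimizers of convex problems. Forcier, Gaubert and Lecl\`ere \cite{FGL24} proved that the value functions of multi-stage linear programs with random costs are affine on the cells of a complex which is independent of the distribution. In their setting this gives a finite list of candidates. Their trees branch according to normal cones, whereas ours have at most $4n_t$ branches per node.

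Comparing two values in \eqref{P} is a containment problem for projected polyhedra, which is coNP-complete \cite{FreOrl85,Kel15}. Our lower bounds use the planar encoding of Turing machines \cite{KCG94} and the bisection of computations \cite{Sav70}, which Fischer and Rabin \cite{FisRab74} exploited in a similar form for the theory of real addition. These techniques rely on case distinctions. The point of Section \ref{sec:fixed} is to realize them by convex sets only.

\section{A motivating example}

A bank designs a loan of one unit, which a customer repays in any mixture of two currencies. The bank chooses the share $x\in[0,1]$ that is deferred to a later date, at a surcharge of ten percent. The customer splits the immediate payment first and the deferred payment later. With $C=\R^2_+$ this reads
\begin{align*}
 F_1(x)&=\{(y,x)\in\R^2_+\times[0,1]\mid y_1+y_2=1-x\},\\
 F_2(y,x)&=\{y+y'\mid y'\in\R^2_+,\ y'_1+y'_2=1.1\,x\}.
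\end{align*}
Merging the two payments into one stage gives problem \eqref{P} with the values $\{y\in\R^2_+\mid y_1+y_2\ge1+0.1\,x\}$. Its only minimizer is $x=0$, and $x=1$ is ranked strictly last.

Consider a customer who will have a surplus of one currency but learns only after the first payment which one. If the weights $(1,0)$ and $(0,1)$ are equally likely, the value function is $v(x)=(1-x)/2$. The only optimal decision is $x=1$. Thus merging stages can reverse the ranking of decisions. In \eqref{MP} all value functions of this example are affine, and the smallest complete solution is $\bar S=\{0,1\}$.

\section{Reduction of the ordering}\label{sec:order}

Weight trees and value functions are defined in the same way for a root on level $t$. Let $\V_t$ be the set of these value functions which are finite on $X_t$. They are polyhedral convex and equal $+\infty$ outside $X_t$. By scaling the weights and joining roots, $\V_t$ is closed under nonnegative combinations. Splitting a tree at its root writes each $v\in\V_{t-1}$ as
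\begin{equation}\label{eq:rec}
 v=\sum_{i=1}^k F_tu_i,\qquad u_i\in\V_t,\qquad (F_tu)(x):=\inf_{z\in F_t(x)}u(z).
\end{equation}

We use two standard facts. If a nonempty polyhedron is the projection of a system of linear inequalities, its recession cone is obtained by setting the right-hand sides to zero. A feasible linear program has an optimal solution if and only if its homogeneous program is bounded. In particular, the same trees have finite value functions in \eqref{MP} and in the homogeneous problem. Adding policies shows that
\begin{equation}\label{eq:dir}
 v(x+\lambda d)\le v(x)+\lambda\hat v(d)\qquad(v\in\V_0,\ x\in X_0,\ d\in\hat X_0,\ \lambda\ge0).
\end{equation}

For positive integers $b=(b_0,\dots,b_{T-1})$ define
\[
 H_T(y)=y+C,\qquad H_{t-1}(x)=\Big(\bigcup_{z\in F_t(x)}H_t(z)\Big)^{b_{t-1}},
\]
where the exponent denotes a Cartesian power. Then $H_t$ is polyhedral convex with domain $X_t$. We write $H=H_0$ and consider the \emph{tree problem}
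\begin{equation}\label{Pb}\tag{P$^b$}
 \min H(x)\quad\text{s.t.}\quad x\in\R^n .
\end{equation}
Up to adding $C$ at each leaf, $H(x)$ consists of the leaf states of all policies on the tree with $b_t$ children at each node of level $t$. Hence $\gr H$ is the projection of a system with one copy of the constraints of a stage per edge of the tree. The recession mapping $\hat H$ is the corresponding mapping of the homogeneous problem.

Let $\V^b_t\subseteq\V_t$ belong to the trees with at most $b_s$ children at each node of level $s$. Missing branches can be filled in with zero weights. Therefore $\V_0^b$ consists exactly of those functions $x\mapsto\inf_{y\in H(x)}w^\top y$ which are finite on $X_0$.

\begin{prop}\label{prop:order}
Let $b_t\ge n_t$ for $0<t<T$. For $x,x'\in X_0$ the following statements are equivalent.
\begin{enumerate}[(i)]
\item $x'\pre_0x$.
\item $H(x')\supseteq H(x)$.
\item $v(x')\le v(x)$ for all $v\in\V_0$.
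\end{enumerate}
\end{prop}
\begin{proof}
We show by backward induction that $x'\pre_tx$ is equivalent to $H_t(x')\supseteq H_t(x)$. This is clear for $t=T$. Assume it for $t$. Then $x'\pre_{t-1}x$ implies $H_{t-1}(x')\supseteq H_{t-1}(x)$ by the definitions. Conversely, let this inclusion hold and let $z\in F_t(x)\cap X_t$. Then
\begin{equation}\label{eq:cover}
 H_t(z)\subseteq\bigcup_{z'\in F_t(x')}H_t(z').
\end{equation}
For $t=T$ this gives some $z'\in F_T(x')$ with $z'\pre_Tz$. For $t<T$ we have $H_t=J^{b_t}$ with a polyhedral convex mapping $J$. Write $J(z)=\conv\{y^1,\dots,y^k\}+\hat J(0)$ and consider the convex sets
\[
 Z_0=F_t(x'),\qquad Z_i=\{z'\in\R^{n_t}\mid y^i\in J(z')\}\quad(i=1,\dots,k).
\]
The sets $Z_1,\dots,Z_k$ all contain $z$. By \eqref{eq:cover} and $b_t\ge n_t$, any $n_t$ of them have a common point in $Z_0$. Helly's theorem yields a point $z'$ in all the sets. Hence $J(z')\supseteq J(z)$, and $z'\pre_tz$ by the induction hypothesis.

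This proves (i) $\Leftrightarrow$ (ii). Since $b$ can be taken arbitrarily large, (i) implies (iii). Finally, if (ii) fails, separating a point of $H(x)$ from $H(x')$ gives some $v\in\V_0^b$ which violates (iii).
\end{proof}

The proposition also applies to the homogeneous problem. So, for such $b$, \eqref{MP} and \eqref{Pb} have the same minimizers and minimizing directions.

Finitely many value functions already describe the ordering. Let $w_i^\top y\ge a_i^\top x+\gamma_i$, $i=1,\dots,N$, be an inequality representation of $\gr H$, and set $f_i(x)=\inf_{y\in H(x)}w_i^\top y$. Then $f_i\in\V_0$, and for $x\in X_0$ the set $H(x)$ is given by the inequalities $w_i^\top y\ge f_i(x)$. With $f=(f_1,\dots,f_N)$ we obtain
\begin{equation}\label{eq:vec}
 x'\pre_0x\iff f(x')\le f(x).
\end{equation}
Setting $\gamma_i=0$ shows that $\hat f$ describes the ordering of the homogeneous problem in the same way.

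\begin{prop}\label{prop:inf}
Finite sets $\emptyset\ne\bar S\subseteq X_0$ and $\hat S\subseteq\hat X_0$ satisfy \eqref{eq:inf} for the mapping $H$ if and only if \eqref{eq:complete} holds for all $v\in\V^b_0$.
\end{prop}
\begin{proof}
Each nonempty value of $H$ or $\hat H$ is the sum of a polytope and $\hat H(0)$. Hence the right-hand side of \eqref{eq:inf} is a polyhedron. A linear function $w^\top y$ is bounded below on it if and only if the associated function $v$ is finite on $X_0$ and $\hat v\ge0$ on $\hat S$. Its minimum there is then $\min_{\bar S}v$, while its infimum over the upper image is $\inf_{X_0}v$. The claim follows by separation.
\end{proof}

\section{Pruning of weight trees}

It remains to pass from $\V^b_0$ to $\V_0$ in Proposition \ref{prop:inf}. The set of optimal decisions for a large tree can have arbitrarily many facets, so one cannot expect a small tree to reproduce it. We show that a small tree can reproduce its affine hull.

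For a proper polyhedral convex function $v$ and a vector $g$, let $A(v,g)$ be the set of points at which $v(x)-g^\top x$ is minimal. We start with a form of strict complementarity.

\begin{prop}\label{prop:strict}
Let $v_1,\dots,v_k$ and $v=v_1+\dots+v_k$ be proper polyhedral convex functions, and let $A=A(v,g)\ne\emptyset$. Then there are $g_1,\dots,g_k$ with sum $g$ such that the sets $A_i=A(v_i,g_i)$ satisfy
\[
 A=\bigcap_iA_i\qquad\text{and}\qquad\aff A=\bigcap_i\aff A_i .
\]
\end{prop}
\begin{proof}
Let $u$ be polyhedral convex and finite at $x$, and let $\varphi$ be the support function of $\partial u(x)-h$. For small $d$ we have $\varphi(d)=u(x+d)-u(x)-h^\top d$. Each of the conditions $x\in\ri A(u,h)$ and $h\in\ri\partial u(x)$ says that $\varphi$ is nonnegative and that its zeros form a linear space. So they are equivalent.

Take $x\in\ri A$. Then $g\in\ri\partial v(x)=\sum_i\ri\partial v_i(x)$, see \cite[Theorem 23.8, Corollary 6.6.2]{Roc70}. This gives vectors $g_i$ with sum $g$ and $x\in\ri A_i$ for all $i$. The first equation holds because the $A_i$ have a common point. The second holds because a neighborhood of $x$ in $\bigcap_i\aff A_i$ lies in every $A_i$.
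\end{proof}

\begin{prop}\label{prop:prune}
Let $b_s=2n_s$ for all $s$. For every $t$, every $v\in\V_t$ and every $g$ with $A(v,g)\ne\emptyset$ there is $v'\in\V^b_t$ such that
\begin{equation}\label{eq:prune}
 A(v,g)\subseteq A(v',g)\subseteq\aff A(v,g).
\end{equation}
\end{prop}
\begin{proof}
For $t=T$ take $v'=v$. Assume the statement for $t$ and let $v\in\V_{t-1}$.

First let $v=F_tu$. Then $A(v,g)$ is the projection of the set $B$ of points at which $u(z)-g^\top x$ is minimal over $(x,z)\in\gr F_t$. Apply Proposition \ref{prop:strict} to the indicator function of $\gr F_t$ and the function $(x,z)\mapsto u(z)$, with the vector $(g,0)$. The second function does not depend on $x$, so its vector has the form $(0,h)$. Let $\Phi$ be the face of $\gr F_t$ on which $h^\top z-g^\top x$ is minimal. We obtain
\[
 B=\{(x,z)\in\Phi\mid z\in A(u,h)\},\qquad \aff B=\{(x,z)\in\aff\Phi\mid z\in\aff A(u,h)\}.
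\]
Choose $u'\in\V^b_t$ for $(u,h)$ by the induction hypothesis. The set $B'=\{(x,z)\in\Phi\mid z\in A(u',h)\}$ satisfies $B\subseteq B'\subseteq\aff B$. Being nonempty, it is the set on which
\[
 u'(z)-g^\top x=(u'(z)-h^\top z)+(h^\top z-g^\top x)
\]
is minimal over $\gr F_t$. Thus $v'=F_tu'$ is finite on $X_{t-1}$, and projection yields \eqref{eq:prune}.

Now let $v=\sum_iv_i$ with $v_i=F_tu_i$ as in \eqref{eq:rec}. Take $g_i$ and $A_i$ from Proposition \ref{prop:strict}. By the first step there are $v'_i=F_tu'_i$ with $u'_i\in\V^b_t$ and $A_i\subseteq A(v'_i,g_i)\subseteq\aff A_i$. Counting dimensions, we find a nonempty set $I$ of at most $n_{t-1}$ indices with $\bigcap_{i\in I}\aff A_i=\aff A(v,g)$. By Carath\'eodory's theorem for cones,
\[
 \sum_{i\notin I}g_i=\sum_{j\in I'}\lambda_jg_j\qquad\text{with } \lambda_j>0\text{ and }|I'|\le n_{t-1}.
\]
The function $v'=\sum_{i\in I}v'_i+\sum_{j\in I'}\lambda_jv'_j$ belongs to $\V^b_{t-1}$. The sets $A(v'_i,g_i)$, $i\in I\cup I'$, all contain $A(v,g)$. Hence their intersection is $A(v',g)$, and \eqref{eq:prune} follows.
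\end{proof}

\section{The solution method}\label{sec:method}

Pruning may enlarge the set of optimal decisions. The proof of our first main result shows that, for the sets which matter, the additional points are not minimizers. Thus it uses both parts of the solution concept, infimum attainment and minimality.

\begin{thm}\label{thm:equiv}
Let $b_0\ge4n_0$ and $b_t\ge2n_t$ for $0<t<T$. Then $(\bar S,\hat S)$ is a complete solution of \eqref{MP} if and only if it is a solution of \eqref{Pb}. In particular, \eqref{MP} has a complete solution if and only if it has a minimizer.
\end{thm}
\begin{proof}
By Propositions \ref{prop:order} and \ref{prop:inf}, a complete solution solves \eqref{Pb}. Conversely, let $(\bar S,\hat S)$ solve \eqref{Pb}, so that \eqref{eq:complete} holds on $\V_0^b$. Fix $v\in\V_0$ and append it to the vector $f$ in \eqref{eq:vec}. By Proposition \ref{prop:order}, \eqref{eq:vec} and its homogeneous counterpart remain true. Let $N$ be the new length of $f$. Consider the polyhedron
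\[
 U=f(X_0)+\R^N_+,\qquad\text{with recession cone}\qquad K=\hat f(\hat X_0)+\R^N_+
\]
and lineality space $L$. We show that
\begin{equation}\label{eq:U}
 U=\conv f(\bar S)+\cone\hat f(\hat S)+\R^N_+ .
\end{equation}
The last coordinate of \eqref{eq:U} then gives \eqref{eq:complete} for $v$. By \eqref{eq:vec}, minimality implies
\begin{equation}\label{eq:min}
 \begin{aligned}
 s\in\bar S,\ p\in U,\ p\le f(s)&\implies p=f(s),\\
 s\in\hat S,\ p\in K,\ p\le\hat f(s)&\implies p=\hat f(s).
 \end{aligned}
\end{equation}
As $\bar S\ne\emptyset$, the first line yields $K\cap(-\R^N_+)=\{0\}$, hence also $L\cap\R^N_+=\{0\}$.

\emph{Step 1: Faces on which $f$ is affine.} Let $\Phi$ be a nonempty face of $U$ with $(\Phi-\Phi)\cap\R^N_+=\{0\}$. It is the set on which some $\mu\geq0$ is minimal over $U$. For $u=\mu^\top f\in\V_0$, the set $E=A(u,0)=\{x\in X_0\mid f(x)\in\Phi\}$ is nonempty and convex. For $x,x'\in E$ and $\lambda\in[0,1]$, the vector
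\[
 \lambda f(x)+(1-\lambda)f(x')-f(\lambda x+(1-\lambda)x')
\]
lies in $(\Phi-\Phi)\cap\R^N_+$. So $f$ agrees on $E$ with an affine mapping $\ell:\aff E\to\aff\Phi$. Convexity of $f$ along lines through a point of $\ri E$ gives
\begin{equation}\label{eq:ell}
 \ell(x)\le f(x)\qquad\text{for all }x\in X_0\cap\aff E.
\end{equation}
Proposition \ref{prop:prune} provides a value function $u'$ with $E\subseteq A(u',0)\subseteq\aff E$, whose tree has at most $2n_t$ children at each node of level $t$.

\emph{Step 2: Points.} Let $\Phi$ be a minimal face of $U$. It is a translate of $L$, so Step 1 applies. Since $u'$ is bounded below, \eqref{eq:dir} and \eqref{eq:complete} give some $s\in\bar S\cap A(u',0)$. We have $\ell(s)\in\aff\Phi=\Phi\subseteq U$. By \eqref{eq:ell} and \eqref{eq:min}, $f(s)=\ell(s)\in\Phi$. Thus $f(\bar S)$ meets every minimal face, and $U=\conv f(\bar S)+K$.

\emph{Step 3: Directions.} Let $\Phi$ be either $L$ or a face of $K$ of dimension $\dim L+1$ with $\Phi\cap\R^N_+=\{0\}$. In both cases $\lin\Phi=\Phi\cup(-\Phi)$ meets $\R^N_+$ only in the origin. We apply Step 1 to the homogeneous problem. Now $E$ is a cone, $\ell$ is linear, and the pruned function $\hat u'$ is nonnegative, zero on $E$ and positive outside $\lin E$. Moreover $\ell(E)=\Phi$. Indeed, if $\hat f(x)+r\in\Phi$ with $r\ge0$, then both summands belong to the face $\Phi$, so $r=0$.

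We claim that
\begin{equation}\label{eq:claim}
 \Phi\subseteq\cone\ell(\hat S\cap\lin E).
\end{equation}
Otherwise there are $\eta\in\R^N$ and $d\in E$ with
\[
 \eta^\top\ell(d)<0\le\eta^\top\ell(s)\qquad\text{for all }s\in\hat S\cap\lin E.
\]
By Stiemke's lemma some strictly positive vector is orthogonal to $\Phi$. Adding a multiple of it, we can assume $\eta\ge0$. Then $\hat k=\eta^\top\hat f$ is a value function of the homogeneous problem, and it is linear on $E$. For a subgradient $g$ of $\hat k$ at a point of $\ri E$ we therefore have $E\subseteq A(\hat k,g)$. The minimum of a positively homogeneous function is zero, so $g^\top x=\eta^\top\ell(x)$ on $\lin E$. Proposition \ref{prop:prune} gives a pruned function $\hat k'$ with $\hat k'(x)\ge g^\top x$ for all $x$, and with equality on $E$.

For large $\lambda$, the function $\hat k'+\lambda\hat u'$ is nonnegative on $\hat S$: on $\hat S\cap\lin E$ we have $\hat k'\ge0$, and on the rest of $\hat S$ we have $\hat u'>0$. It is negative at $d$. Its tree has at most $4n_0$ children at the root, so the value function of this tree in \eqref{MP} belongs to $\V_0^b$. By \eqref{eq:dir} that function is unbounded below. This contradicts \eqref{eq:complete} and proves \eqref{eq:claim}.

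If $s\in\hat S\cap\lin E$ and $\ell(s)\in\Phi$, then $\ell(s)=\hat f(s)$ by \eqref{eq:ell} and \eqref{eq:min}. For $\Phi=L$, \eqref{eq:claim} therefore gives $L\subseteq\cone\hat f(\hat S)$. For $\Phi\neq L$, it shows that some $\ell(s)$ lies outside $-\Phi$, and so $\hat f(s)\in\Phi\setminus L$. The remaining faces of dimension $\dim L+1$ contain a point of $\R^N_+\setminus L$. A polyhedral cone is generated by its lineality space $L$ together with one point of $\Phi\setminus L$ for each face $\Phi$ of dimension $\dim L+1$, see \cite[Section 8.8]{Sch86}. Hence $K=\cone\hat f(\hat S)+\R^N_+$, which completes the proof of \eqref{eq:U}.
\end{proof}

Consequently, the method of \cite{Loe23sol}, applied to \eqref{Pb}, solves arbitrary multi-stage problems. It needs no inequality representation of $\gr H$, which is important in practice. For a bound on the running time it is simpler to compute such a representation and to solve one linear program per point or direction, as in \cite{Loe23ex}. This is Algorithm \ref{alg}.

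\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$F_1,\dots,F_T$ and $C$}
\Output{a complete solution $(\bar S,\hat S)$ of \eqref{MP}, if there is one}
$\bar S\leftarrow\emptyset$, $\hat S\leftarrow\emptyset$, $b\leftarrow(4n_0,2n_1,\dots,2n_{T-1})$\;
compute an inequality representation of $\gr H$, which defines $f_1,\dots,f_N$\;
compute points $P$ and directions $D$ generating the upper image of \eqref{Pb}\;
\For{$y\in P$}{
 minimize $\sum_if_i(x)$ subject to $y\in H(x)$\;
 stop if this is unbounded, otherwise add an optimal $x$ to $\bar S$\;}
\For{$y\in D$}{
 minimize $\sum_i\hat f_i(x)$ subject to $y\in\hat H(x)$\;
 add an optimal $x$ to $\hat S$ unless it is zero\;}
\caption{Solution method for multi-stage problems}\label{alg}
\end{algorithm}

\begin{cor}\label{cor:time}
Algorithm \ref{alg} is correct and finite. For rational data it runs in time $2^{\sigma^{O(1)}}$, where $\sigma$ is the encoding length of the system describing \eqref{Pb}. If the data of each stage have bounded encoding length, then $\sigma=2^{O(T)}$ and the time is $2^{2^{O(T)}}$.
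\end{cor}
\begin{proof}
With one variable $y^i\in H(x)$, or $y^i\in\hat H(x)$, for each $i$, the minimization problems are feasible linear programs. They share the homogeneous program of minimizing $\sum_i\hat f_i(d)$ subject to $0\in\hat H(d)$. If it is unbounded, then $0\neq\hat f(d)\le0$ for some $d$, and by \eqref{eq:dir} and \eqref{eq:vec} there is no minimizer. Otherwise all the programs have optimal solutions. These are minimizers by \eqref{eq:vec}, because a dominating point is feasible as well. Condition \eqref{eq:inf} holds by construction, since a direction $y$ with the result $x=0$ belongs to $\hat H(0)$. Now apply Theorem \ref{thm:equiv}.

Enumeration of bases produces both representations in time $2^{\sigma^{O(1)}}$, with entries of encoding length $\sigma^{O(1)}$ \cite[Chapter 10]{Sch86}. The bound follows from the polynomial solvability of linear programs.
\end{proof}

Two decisions are \emph{equivalent} if each dominates the other with respect to $\pre_0$. An equivalence class is \emph{essential} if it equals $A(v,0)$ for some $v\in\V_0$.

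\begin{cor}\label{cor:unique}
Let all $v\in\V_0$ be bounded below. Then there are finitely many essential classes, and a finite set $\bar S$ of minimizers gives a complete solution $(\bar S,\emptyset)$ if and only if it meets each of them. So the smallest complete solution is unique up to equivalence.
\end{cor}
\begin{proof}
Essential classes consist of minimizers by Proposition \ref{prop:order}. Let $v\in\V_0$ and define $U$ as in the proof of Theorem \ref{thm:equiv}. It is contained in a translate of $\R^N_+$, so its last coordinate is minimal at a vertex $p$. By Step 1 of that proof and \eqref{eq:vec}, $f^{-1}(p)$ is an essential class, and $v$ is minimal on it. This proves sufficiency and the existence of a minimizer. Conversely, a complete solution meets every essential class by \eqref{eq:complete} and \eqref{eq:dir}. As one exists, there are finitely many such classes.
\end{proof}

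\begin{ex}\label{ex:one}
In \cite[Example 1.2]{Loe24} one has $T=1$, $C=\R^2_+$ and $F(x)=x_1Y_1+x_2Y_2+x_3Y_3$ on the unit simplex, with $Y_1=\{(1,0)\}$, $Y_2=\{(0,1)\}$ and $Y_3=\conv\{(1.05,0.05),(0.05,1.05)\}$. The first two unit vectors form a solution of \eqref{P}, although only the third offers a choice. The tree with the two weights $(1,0)$ and $(0,1)$ has the value function $x_1+x_2+0.1\,x_3$. Hence every complete solution contains the third unit vector.
\end{ex}

\section{A fixed mapping with two objectives}\label{sec:fixed}

In this section we construct the mapping used for the lower bounds. Distances refer to the maximum norm.

Let $\beta$ be an even integer, and consider words over the digits $2,4,\dots,\beta-2$. A \emph{configuration} is a pair of words. A \emph{rule} $(\pi_1,\pi_2)\to(\pi'_1,\pi'_2)$ consists of four words with lengths $|\pi_1|,|\pi_2|\le2$. It applies if $\pi_i$ is a prefix of the $i$-th word for $i=1,2$, and it replaces $\pi_i$ by $\pi'_i$. Given a finite list of rules, a configuration is \emph{accepted in $k$ steps} if at most $k$ applications of rules can turn it into the pair of empty words. It is \emph{rejected} if there is no such $k$.

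Rules can simulate a nondeterministic one-tape Turing machine. The first word holds the state and the tape to the left of the head, in reverse order. The second word holds the rest of the tape. Both end with a marker $\#$, and further rules erase both words once the accepting state is reached. We fix $\beta$ and rules $1,\dots,m$ which simulate a universal machine. Then there is a nonempty word $\tau_0$, and for each nondeterministic Turing machine $M$ a word $\tau_M$, with the following property. For a binary input $\omega\in\{2,4\}^*$, the configuration
\begin{equation}\label{eq:conf}
 (\tau_0,\ \tau_M\,\omega\,\#)
\end{equation}
is rejected if $M$ has no accepting run on $\omega$. If $M$ has an accepting run of length $k$, it is accepted in a number of steps polynomial in $k+|\omega|$.

The \emph{code} of a word $\omega$ is $[\omega]=\sum_i\omega_i\beta^{-i}$. We identify configurations with their codes in $[0,1]^2$. Rule $j$ corresponds to the polytope $D_j\subseteq[0,1]^2\times[0,1]^2$ of all $(a,a')$ with
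\[
 a_i=[\pi_i]+\beta^{-|\pi_i|}\theta_i,\qquad a'_i=[\pi'_i]+\beta^{-|\pi'_i|}\theta_i,\qquad\theta_i\in[0,1],\quad i=1,2 .
\]
It contains every application of the rule. Set $\Lambda=\beta^2$.

\begin{prop}\label{prop:e}
There is a $\Lambda$-Lipschitz function $e:[0,1]^2\to[0,1]$ with $e(0)=1$ which vanishes at all rejected configurations and satisfies $e(a')\le\Lambda e(a)$ for all $(a,a')\in D_j$, $j=1,\dots,m$.
\end{prop}
\begin{proof}
Let $\mathcal N$ be the set of rejected configurations and $e(a)=\min\{1,\Lambda\dist(a,\mathcal N)\}$. Nonzero codes have norm at least $2/\beta$, so $e(0)=1$. Only the last inequality needs proof, and we can assume $e(a)<1$.

Take $\tilde a\in\mathcal N$ with $\|a-\tilde a\|<1/\Lambda$. Let $k=|\pi_i|$. Then $\beta^ka_i\in[l,l+1]$ and $\beta^k\tilde a_i\in[\tilde l,\tilde l+1]$, where $l$ and $\tilde l$ are the integers formed by $\pi_i$ and by the first $k$ digits of $\tilde a_i$, padded with zeros if necessary. Both are even and $\beta^k|a_i-\tilde a_i|<1$, so $l=\tilde l$. Hence rule $j$ applies to $\tilde a$. The result $\tilde a'$ is again rejected, and $\|a'-\tilde a'\|\le\Lambda\|a-\tilde a\|$. Now take the infimum over $\tilde a$.
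\end{proof}

We define two systems. A state $p=(p_1,p_2,p_3)\in([0,1]^2)^3$ of the first stands for the start, the middle and the end of a piece of a computation. A state $r=(r_1,r_2,r_3)\in[0,1]^3$ of the second stands for three values of $e$. There are moves with labels $0,\dots,m+1$. Within the respective unit cubes, they are given by the nonempty polytopes
\begin{align*}
 P_0&=\{(p,p')\mid p'_1=p_1,\ p'_3=p_2\}, & R_0&=\{(r,r')\mid r'_1=r_1,\ r'_3=r_2\},\\
 P_{m+1}&=\{(p,p')\mid p'_1=p_2,\ p'_3=p_3\}, & R_{m+1}&=\{(r,r')\mid r'_1=r_2,\ r'_3=r_3\},\\
 P_j&=\{(p,p')\mid(p_1,p_3)\in D_j\}, & R_j&=\{(r,r')\mid r_3\le\Lambda r_1\},
\end{align*}
where $1\le j\le m$ in the last line. Label $j$ has the cost vector $c^j=(j^2,(m+1-j)^2)$. Let $\Delta$ be the set of probability vectors $(\lambda_0,\dots,\lambda_{m+1})$. Then
\begin{equation}\label{eq:cost}
 \lambda\in\Delta,\quad\sum_j\lambda_jc^j\le c^k\quad\implies\quad\lambda_k=1 .
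\end{equation}
Indeed, by Jensen's inequality the two components force the mean label to be $k$, and then the variance is zero.

The transitions of the two systems are the rational polytopes
\begin{align*}
 \Gamma_P&=\conv\bigcup_j\big(P_j\times\{c^j\}\big),\\
 \Gamma_R&=\Big\{\Big(r,r',\sum_j\lambda_jc^j\Big)\;\Big|\;r,r'\in[0,1]^3,\ \lambda\in\Delta,\ \forall j:\ \dist((r,r'),R_j)\le\Lambda(1-\lambda_j)\Big\}.
\end{align*}
Convexity forces us to allow mixtures of moves in the first system. The tolerance $\Lambda(1-\lambda_j)$ lets the second system follow them, and it vanishes when a single move is played.

We combine two copies of the first system and one copy of the second. For $i=1,2,3$, let $\iota_i$ map a state $p$ of the $i$-th copy to the vector in $\R^7\times\R^7\times\R^4$ with $(1,p)$ in block $i$ and zeros elsewhere. Let $\Gamma$ be the convex hull of all $(\iota_ip,\iota_ip',c)$ where $(p,p',c)$ is a transition of the $i$-th copy. Two more variables accumulate the costs:
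\[
 F^*:\R^{20}\rightrightarrows\R^{20},\qquad F^*(z,y)=\{(z',y+c)\mid(z,z',c)\in\Gamma\}.
\]
An \emph{$F^*$-instance} is a problem \eqref{MP} with
\[
 F_2=\dots=F_{T-1}=F^*,\qquad F_T(z,y)=\{y\},\qquad C=\R^2_+ .
\]
Only $T$ and $F_1$ vary. The labels $0$ and $m+1$ are available in every state of each copy, so there are no dead ends. For $a\in[0,1]^2$ we define the states
\[
 s^i(a)=(\iota_i(a,a,0),0)\quad(i=1,2),\qquad s^3=(\iota_3(0,0,1),0).
\]

\begin{prop}\label{prop:sim}
Let $a\ne0$ be a configuration and $i\in\{1,2\}$. In every $F^*$-instance the following holds.
\begin{enumerate}[(i)]
\item If $a$ is rejected, then $s^3\pre_1s^i(a)$.
\item If $a$ is accepted in $2^{T-4}$ steps, then $s^3\not\pre_1s^i(a)$.
\end{enumerate}
\end{prop}
\begin{proof}
A plan which starts in one copy stays in it, so we omit the embeddings $\iota_i$ and $\iota_3$.

(i) Apply $e$ componentwise to tuples of points of $[0,1]^2$. By Proposition \ref{prop:e}, it maps $P_j$ into $R_j$ for all $j$. Let $(p,p',c)\in\Gamma_P$, and write $(p,p')=\sum_j\lambda_j\xi^j$ and $c=\sum_j\lambda_jc^j$ with $\xi^j\in P_j$ and $\lambda\in\Delta$. All these points lie in a unit cube, so $\|(p,p')-\xi^j\|\le1-\lambda_j$. Hence $(e(p),e(p'))$ has distance at most $\Lambda(1-\lambda_j)$ from $e(\xi^j)\in R_j$. This shows $(e(p),e(p'),c)\in\Gamma_R$. Backward induction gives $(e(p),y)\pre_t(p,y)$ for all $p$, $y$ and $0<t<T$. For rejected $a$ we have $e(a,a,0)=(0,0,1)$.

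(ii) First, $(r,y')\pre_t(p,y)$ implies $y'\le y$. Indeed, the outcome of every plan from $(p,y)$ is dominated by the outcome of a plan from $(r,y')$. Using label $0$ throughout adds nothing to $y_1$, using label $m+1$ throughout adds nothing to $y_2$, and all costs are nonnegative.

Now let $(r,y)\pre_t(p,y)$ with $t\le T-2$, and let $(p,p')\in P_j$. There is an answer $(r,r',c)\in\Gamma_R$ with $(r',y+c)\pre_{t+1}(p',y+c^j)$. Then $c\le c^j$, and \eqref{eq:cost} gives $c=c^j$ and $(r,r')\in R_j$. So every move is answered by a move with the same label, and the relation is maintained.

Assume $s^3\pre_1s^i(a)$, and let $a=a^0,a^1,\dots,a^k=0$ be a computation with $1\le k\le2^{T-4}$. We play such that, for some indices $g<l$ and $h=\lfloor(g+l)/2\rfloor$,
\begin{equation}\label{eq:inv}
 p=(a^g,a^h,a^l)\qquad\text{and}\qquad r_3>\Lambda^{l-g}r_1 .
\end{equation}
A first move with label $m+1$ establishes this for $g=0$ and $l=k$, because the answer has $r_1=0$ and $r_3=1$. Let \eqref{eq:inv} hold with $l-g\ge2$. Whatever $r_2$ is, we have $r_2>\Lambda^{h-g}r_1$ or $r_3>\Lambda^{l-h}r_2$. In the first case a move with label $0$ establishes \eqref{eq:inv} for the indices $g<h$. In the second case a move with label $m+1$ establishes it for $h<l$.

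After at most $T-4$ such moves we have $l=g+1$. Then $(p_1,p_3)\in D_j$ for some rule $j$, and we play label $j$. An answer requires $r_3\le\Lambda r_1$, which contradicts \eqref{eq:inv}. At most $T-2$ moves were used, and this many are available.
\end{proof}

The copies do not interact. A convex combination of one state from each copy determines its coefficients $\rho_i$, and it determines the states with $\rho_i>0$. So the policies from it are exactly the combinations, with the coefficients $\rho_i$, of policies in the three copies. For all $u\in\V_1$ and all probability vectors $\rho$ this gives
\begin{equation}\label{eq:affine}
 u\big(\rho_1s^1(a)+\rho_2s^2(a')+\rho_3s^3\big)=\rho_1u(s^1(a))+\rho_2u(s^2(a'))+\rho_3u(s^3).
\end{equation}

\section{Lower bounds}\label{sec:lower}

We first show that both bounds in Corollary \ref{cor:time} for stages of bounded size have the right order.

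\begin{thm}\label{thm:size}
There is a fixed rational mapping $F_1$, whose domain is a triangle in $\R^2$, such that the $F^*$-instance with horizon $T$ has the following properties.
\begin{enumerate}[(i)]
\item Every complete solution has $2^{2^{\Omega(T)}}$ elements.
\item Let $\tilde F$ be a polyhedral convex mapping, with any number of objectives, such that $\tilde F(x')\supseteq\tilde F(x)$ is equivalent to $x'\pre_0x$ on $X_0=\dom\tilde F$. Then every system which projects onto $\gr\tilde F$ has $2^{\Omega(T)}$ inequalities, even if real coefficients and arbitrarily many equations are allowed.
\end{enumerate}
\end{thm}
\begin{proof}
On the triangle $0\le x_1\le x_2\le1$, let $F_1$ be the single-valued affine mapping with
\[
 F_1(\rho\xi,\rho)=\{\rho\,s^1([\tau_0],\xi)+(1-\rho)s^3\},\qquad\rho,\xi\in[0,1].
\]
Let $M$ be a machine which accepts, in linear time, exactly the inputs ending with the digit $4$. The inputs of length $k$ give configurations \eqref{eq:conf} with codes $([\tau_0],\xi_i)$, where $\xi_1<\dots<\xi_{2^k}$ follows the lexicographic order. They are rejected for odd $i$ and accepted in $k^{O(1)}$ steps for even $i$. We can thus choose $k=2^{\Omega(T)}$ such that Proposition \ref{prop:sim} yields
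\begin{equation}\label{eq:alt}
 0\pre_0(\xi_i,1)\iff i\text{ is odd}.
\end{equation}

(i) Let $i<2^k$ be even. By \eqref{eq:alt} and Proposition \ref{prop:order} there is $v\in\V_0$ with
\[
 v(\xi_i,1)<v(0)\le\min\{v(\xi_{i-1},1),v(\xi_{i+1},1)\}.
\]
By convexity, $v(\xi,1)\ge v(0)$ unless $\xi_{i-1}<\xi<\xi_{i+1}$. By \eqref{eq:affine}, $v(\rho\xi,\rho)=\rho v(\xi,1)+(1-\rho)v(0)$. So every optimal decision $x$ for $v$ satisfies $x_2>0$ and $\xi_{i-1}<x_1/x_2<\xi_{i+1}$. These $2^{k-1}-1$ regions are disjoint. Since $X_0$ is bounded, a complete solution has no directions and must meet each region.

(ii) For each even $i$ choose $y^i\in\tilde F(\xi_i,1)\setminus\tilde F(0)$. There is an odd index between any two even ones. By \eqref{eq:alt} and the convexity of the graph, the segment between any two of the $y^i$ meets $\tilde F(0)$ at an interior point of the segment.

We now use the hiding set argument of \cite{KaiWel15}. Let $k\ge3$. All $y^i$ lie in $\aff\tilde F(0)$. Otherwise some hyperplane containing $\tilde F(0)$ has one of them strictly on one side. All others would then lie strictly on the other side, and the segment between two of those would miss $\tilde F(0)$. Hence each $y^i$ violates a facet inequality of $\tilde F(0)$, and no two violate the same one. So $\tilde F(0)$ has at least $2^{k-1}$ facets. A projection of a polyhedron given by $l$ inequalities has at most $2^l$ nonempty faces, because their preimages are distinct faces. Fixing $x=0$ in the given system, we conclude $l\ge k-1$.
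\end{proof}

The difficulty persists when the output is a single bit or a single number. In the next result the data are rational, all $T$ mappings are listed in the input, and their graphs may be given as projections. As usual, EXP and NEXP denote deterministic and nondeterministic time $2^{l^{O(1)}}$ for inputs of length $l$.

\begin{thm}\label{thm:hard}
The following statements hold for \eqref{MP}. The lower bounds hold already for $F^*$-instances with $X_0=[0,1]$.
\begin{enumerate}[(i)]
\item Deciding whether $x'\pre_0x$ is coNEXP-complete.
\item Deciding whether a given point is a minimizer is coNEXP-hard.
\item Computing a point at distance less than $1/2$ from a minimizer is EXP-hard, even if the minimizer is unique. There is $\varepsilon>0$ such that no deterministic algorithm does this in time $O(2^{\varepsilon l})$ for inputs of length $l$.
\end{enumerate}
\end{thm}
\begin{proof}
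For the upper bound in (i), take $b_t=n_t$. The tree problem has encoding length $\sigma\le2^{l^{O(1)}}$. The polyhedron $H(x')$ is described by inequalities of encoding length $\sigma^{O(1)}$ each. So if $H(x)\not\subseteq H(x')$, there is a point $y\in H(x)\setminus H(x')$ of encoding length $\sigma^{O(1)}$, see \cite[Chapter 10]{Sch86}. It can be guessed and then verified by two linear programs. By Proposition \ref{prop:order} the problem is in coNEXP.

For the lower bounds let $a,a'$ be two configurations of the form \eqref{eq:conf}, and write $s^1=s^1(a)$ and $s^2=s^2(a')$. For $x\in[0,1]$ set
\[
 F_1(x)=(1-x)\conv\{s^1,s^3\}+x\conv\{s^2,s^3\}.
\]
The graph of $F_1$ is the convex hull of four points. By \eqref{eq:affine}, every $u\in\V_1$ satisfies
\[
 (F_1u)(x)=u(s^3)-(1-x)\big(u(s^3)-u(s^1)\big)^+-x\big(u(s^3)-u(s^2)\big)^+,
\]
and $\V_0$ consists of the sums of such functions. Propositions \ref{prop:order} and \ref{prop:sim}, the former applied from stage $1$ on, give three cases.
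\begin{enumerate}[(a)]
\item If $a$ and $a'$ are rejected, all $v\in\V_0$ are constant. Then $1\pre_00$, and every point is a minimizer.
\item If $a$ is accepted in $2^{T-4}$ steps and $a'$ is rejected, all $v\in\V_0$ are nondecreasing and one is strictly increasing. Then $1\not\pre_00$, and $0$ is the only minimizer.
\item If $a'$ is accepted in $2^{T-4}$ steps and $a$ is rejected, then by symmetry $1$ is the only minimizer.
\end{enumerate}

Let a language in NEXP be accepted by the machine $M$. For an input $\omega$, let $a$ be the configuration \eqref{eq:conf}, let $a'$ be a fixed rejected configuration, and let $T$ be a sufficiently large polynomial in $|\omega|$. Case (b) occurs if $\omega$ belongs to the language, and case (a) otherwise. This proves (i) and (ii).

For a language in EXP, let $a$ and $a'$ belong to machines for the language and for its complement. Then (b) or (c) occurs, and a point at distance less than $1/2$ from the minimizer tells which. By the time hierarchy theorem, some language is decidable in time $2^{O(|\omega|)}$ but not in time $O(2^{|\omega|})$. For this language we can take $T=O(|\omega|)$, and the instance has length $O(|\omega|)$. This proves (iii).
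\end{proof}

\begin{rem}
For fixed $T$ the tree problem has polynomial size, so the comparison in (i) belongs to coNP. Thus the alternating quantifiers in the definition of $\pre_0$ do not lead up the polynomial hierarchy, as the levels in multilevel linear programming do \cite{Jer85}.
\end{rem}

\begin{rem}
For $F^*$-instances, $x'\pre_0x$ expresses the feasibility of a multi-stage robust linear program. The uncertain data range over the polytope of plans from $x$ and are revealed stage by stage. The adjustable variables form a plan from $x'$, and the data enter only the right-hand side of $x'_T\le x_T$. This feasibility problem is therefore coNEXP-hard. With two stages it is coNP-complete \cite[Theorem 12]{PKGH26}.
\end{rem}

\section{Conclusions}

Every multi-stage polyhedral convex set optimization problem can be solved as one problem of type \eqref{P}. The solutions obtained in this way provide an optimal first decision for every weight tree. The reformulation is exponential and the running time is doubly exponential in the horizon, and neither can be avoided, even for a fixed transition mapping with two objectives. The lower bounds concern exact dominance and exact optimality. They make no claim about comparisons up to a tolerance in the objectives. We also leave open the smallest number of state variables for which they hold.

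\begin{thebibliography}{99}\small

\bibitem{DLR01} E.~Dekel, B.~L.~Lipman and A.~Rustichini. Representing preferences with a unique subjective state space. \emph{Econometrica} 69:891--934, 2001.

\bibitem{EQR22} G.~Eichfelder, E.~Quintana and S.~Rockt\"aschel. A vectorization scheme for nonconvex set optimization problems. \emph{SIAM J. Optim.} 32:1184--1209, 2022.

\bibitem{FisRab74} M.~J.~Fischer and M.~O.~Rabin. Super-exponential complexity of Presburger arithmetic. \emph{SIAM--AMS Proc.} 7:27--41, 1974.

\bibitem{FGL24} M.~Forcier, S.~Gaubert and V.~Lecl\`ere. Exact quantization of multistage stochastic linear problems. \emph{SIAM J. Optim.} 34:533--562, 2024.

\bibitem{FreOrl85} R.~M.~Freund and J.~B.~Orlin. On the complexity of four polyhedral set containment problems. \emph{Math. Program.} 33:139--145, 1985.

\bibitem{Ham26} A.~H.~Hamel. Two-stage decision making with set relations. arXiv:2611.37795, 2026.

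\bibitem{HamLoe24} A.~H.~Hamel and A.~L\"ohne. Multiple stage stochastic linear programming with multiple objectives: flexible decision making. arXiv:2407.04602, version of July 2024.

\bibitem{HeyLoe11} F.~Heyde and A.~L\"ohne. Solution concepts in vector optimization: a fresh look at an old story. \emph{Optimization} 60:1421--1440, 2011.

\bibitem{Jer85} R.~G.~Jeroslow. The polynomial hierarchy and a simple model for competitive analysis. \emph{Math. Program.} 32:146--164, 1985.

\bibitem{KaiWel15} V.~Kaibel and S.~Weltge. Lower bounds on the sizes of integer programs without additional variables. \emph{Math. Program.} 154:407--425, 2015.

\bibitem{Kel15} K.~Kellner. Containment problems for projections of polyhedra and spectrahedra. arXiv:1509.02735, 2015.

\bibitem{KCG94} P.~Koiran, M.~Cosnard and M.~Garzon. Computability with low-dimensional dynamical systems. \emph{Theoret. Comput. Sci.} 132:113--128, 1994.

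\bibitem{Kre79} D.~M.~Kreps. A representation theorem for ``preference for flexibility''. \emph{Econometrica} 47:565--577, 1979.

\bibitem{Loe23ex} A.~L\"ohne. Existence of solutions for polyhedral convex set optimization problems. arXiv:2304.09298, 2023.

\bibitem{Loe23sol} A.~L\"ohne. A solution method for arbitrary polyhedral convex set optimization problems. arXiv:2310.06602, 2023.

\bibitem{Loe24} A.~L\"ohne. A decision-making method in polyhedral convex set optimization. arXiv:2409.17998, 2024.

\bibitem{LoeSch13} A.~L\"ohne and C.~Schrage. An algorithm to solve polyhedral convex set optimization problems. \emph{Optimization} 62:131--141, 2013.

\bibitem{Mil71} R.~Milner. An algebraic definition of simulation between programs. In \emph{Proc. 2nd IJCAI}, 481--489, 1971.

\bibitem{PKGH26} M.~Poss, J.~Kurtz, M.~Goerigk and D.~Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574, 2026.

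\bibitem{Roc70} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Sav70} W.~J.~Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{J. Comput. System Sci.} 4:177--192, 1970.

\bibitem{Sch86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Tak07} N.~Takeoka. Subjective probability over a subjective decision tree. \emph{J. Econom. Theory} 136:536--571, 2007.

\end{thebibliography}

\end{document}
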